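# How Many Incident Samples Explain an Alarm?

Claude

*Autonomous unpublished manuscript*

# Optimal Causal Attribution without Relearning the System

**Abstract.** An alarm has to be explained from the few observations recorded since it fired. Takada and Shingaki (2026) define the explanation as the Shapley vector of a game that switches structural functions and exogenous laws between two structural causal models (SCMs). Their guarantee covers linear models, quadratic scores, and small shifts, and can require more than $d^2\log d$ samples for $d$ variables. We determine how many samples the problem itself requires. Suppose that each equation combines $k$ known, possibly nonlinear features with Gaussian noise, and that the features satisfy a local overlap condition. Then $O(k+\log d+\varepsilon^{-2})$ samples per regime give the entire attribution vector to Euclidean error $\varepsilon$. This holds for every bounded score, including the alarm indicator, at any causal depth, and even if every mechanism has changed. All three terms are necessary when $k\le d/\log d$, already for linear SCMs. For linear SCMs and quadratic scores, fourth moments replace Gaussianity and the estimator is exactly computable. If the parents are unknown, $\Omega(d)$ samples are necessary even when each node has at most one.

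## 1 Introduction

When a monitored system raises an alarm, its operators need to know which changes caused it. Waiting for enough data to refit the system is expensive. Learning even a linear Gaussian SCM with $d$ nodes and $k$ known parents per node takes about $dk/\varepsilon^2$ samples (Bhattacharyya et al. 2022).

The statistical question is whether diagnosis must wait that long. There are reasons to expect so. The report has $2d$ entries, each averaging over exponentially many unobserved hybrid systems. Local errors propagate along causal paths, and small biases accumulate across nodes. For example, fitting the sample mean and variance to each of $d$ standard Gaussian roots overstates $\mathbb E\|x\|^2$ by $d/n$ on average. This exceeds the score's standard deviation until $n$ is of order $\sqrt d$.

Existing attribution theory leaves the question open. Takada and Shingaki (2026) bound attribution error by the errors of the fitted endpoints, and reduce the latter by assuming a small total shift. Multiply robust change attribution has a limit theory for a fixed number of variables (Quintas-Martinez et al. 2024).

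We start from the fact that one draw from a hybrid system uses each mechanism only once. One correct draw from a mechanism takes far less data than an accurate estimate of it. We turn this observation into a resampler, and prove that reusing the same $n$ observations gives the concentration of $cn$ independent hybrid draws.

Our contributions are:

- **Dimension-free attribution.** Once $n\gtrsim k+\log d$, the whole function/law report has sub-Gaussian Euclidean error of order $n^{-1/2}$, for nonlinear SCMs and arbitrary bounded scores.
- **Exact computation without Gaussian noise.** A local bias correction gives the moment program of Takada and Shingaki the same rate, in units of the score's standard deviation.
- **Matching lower bounds.** Each of $k$, $\log d$, and $\varepsilon^{-2}$ is necessary. Withholding the parent sets raises the requirement from logarithmic to at least linear in $d$.

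## 2 Causal Score Attribution under Local Overlap

**Models and data.** The reference regime $r=0$ and incident regime $r=1$ follow

$$
x_j=\theta_j^{(r)\top}\varphi_j(x_{<j})+e_j,\qquad e_j\sim Q_j^{(r)},\qquad j\in[d].
$$

The disturbances are independent, with means $\mu_j^{(r)}$ and variances $\omega_j^{(r)}>0$. Each dictionary $\varphi_j$ is a supplied measurable map with at most $k$ coordinates, where $k\ge1$ and $d\ge2$. Put $\psi_j=(1,\varphi_j)$. Linear SCMs correspond to $\varphi_j=x_{\mathrm{pa}(j)}$, where $\mathrm{pa}(j)$ may be any superset of the parents.

All slopes and laws are unknown. We observe $n$ independent rows from each regime, and the two samples are independent.

**Players and estimand.** We use the game of Takada and Shingaki. Its $2d$ players are $\mathtt F_j$, which switches $\theta_j$ from its reference to its incident value, and $\mathtt Q_j$, which switches $Q_j$. A coalition $U$ defines a hybrid SCM with law $P_U$. For a supplied score $\tau$, the estimand $\Phi\in\mathbb R^{2d}$ is the Shapley vector of the game

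$$
U\mapsto P_U\tau:=\mathbb E_{P_U}\tau(x).
$$

If $\tau$ indicates that a monitor exceeds its limit, $\Phi$ allocates the change in alarm probability.

We say node $j$ has *state* $(a,b)$ under $U$ if it takes its slope from regime $a$ and its law from regime $b$. Its coefficient vector is then $\beta_j^{ab}=(\mu_j^{(b)},\theta_j^{(a)})$.

**Assumption 2.1 (Local overlap).** For some $\kappa\ge2$, all $j,r,U$, and all unit vectors $v$:

- (O1) In regime $r$, $\mathbb E[\psi_j\psi_j^\top]\succeq\kappa^{-1}I$.
- (O2) $P_U\exp\{(v^\top\psi_j)^2/\kappa\}\le2$.
- (O3) $\kappa^{-1}\le\omega_j^{(1)}/\omega_j^{(0)}\le\kappa$.

These conditions concern one node's features at a time. The hybrid laws may be nearly singular with respect to both observed laws, and no sparsity of the shift or mixing condition is imposed. Condition (O2) is automatic if $\|\psi_j\|^2\le\kappa\log2$. In linear Gaussian SCMs, it follows from bounds on the variances, on $\|\mu^{(r)}\|$, and on the hybrid resolvent norm $a_*$ of Takada and Shingaki.

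Throughout, $c,C>0$ depend only on $\kappa$ and may change between occurrences. Unmarked norms are Euclidean or operator norms.

**From coalition values to the whole report.** Draw $t$ from the density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. Let $R$ contain each player independently with probability $t$, and set $\chi_u=(\mathbf 1\{u\in R\}-t)/\sqrt{t(1-t)}$.

**Proposition 2.2 (Euclidean stability).** The Shapley vector of any game $v$ satisfies

$$
\Phi(v)=\pi\,\mathbb E[v(R)\chi],\qquad \|\Phi(v)\|^2\le\pi^2\,\mathbb E\,v(R)^2.
$$

Applied to the error game, this avoids any union bound over coalitions and any sum over players.

**Relation to attribution, learning, and policy evaluation.** Node-wise change attribution is due to Budhathoki et al. (2021). Guarantees for learning interventional distributions are at least linear in $d$ (Bhattacharyya et al. 2020). Tabular off-policy evaluation avoids accumulating variance across time by using conditionally unbiased transition estimates (Yin and Wang 2020; see also Ren et al. 2021). There, the required states recur in the data. Here, hybrid parent values are never observed, and a function from one regime must be combined with noise from the other. Supplement Sec. A gives a fuller comparison and credits the tools we use.

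## 3 Sample-Optimal Attribution by Causal Resampling

In this section the disturbances are Gaussian, Assumption 2.1 holds with known $\kappa$, and

$$
n\ge C(k+\log d).\tag{1}
$$

Set $m=n/(4\kappa^2)$ and $n'=\lceil n/4\rceil$.

**Node summaries.** For each node and state, Algorithm 1 converts the two regressions into a vector $\zeta_j^{ab}\in\mathbb R^{\dim\psi_j+n'}$.

**Lemma 3.1 (Independent Gaussian summaries).** Fix $U$, and take at each node the summary for its state $(a,b)$. The joint law of these $d$ summaries is within total variation $e^{-cn}$ of the product of the laws

$$
\mathcal N\big((\sqrt m\,\beta_j^{ab},0),\ \omega_j^{(b)}I\big).\tag{2}
$$

**The resampler.** Let $\bar\psi_j=\psi_j\min\{1,\sqrt m/\|\psi_j\|\}$. To simulate coalition $U$, visit the nodes in causal order. At node $j$, draw $i$ uniformly from $[n']$ and set

$$
x_j=u^\top\zeta_j^{ab},\qquad
u=\Big(\frac{\bar\psi_j(x_{<j})}{\sqrt m},\ \sqrt{1-\frac{\|\bar\psi_j(x_{<j})\|^2}{m}}\ \mathbf e_i\Big),\tag{3}
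$$

where $\mathbf e_i$ is a coordinate vector. Let $\widehat P_U$ be the law of the output given the summaries, and let $\widehat\Phi$ be the Shapley vector of $U\mapsto\widehat P_U\tau$.

The vector $u$ has unit length. Estimation noise therefore supplies part of the disturbance, and a resampled residual supplies exactly the rest. This makes one draw correct, apart from clipping. The next theorem controls the dependence between draws that share the same data.

**Theorem 3.2 (Effective hybrid sample size).** Let $N=n/(384\kappa^3)$. For every $U$ there are a nonrandom law $\bar P_U$ and an event $E_U$, on a possibly enlarged probability space, such that

$$
\mathrm{TV}(\bar P_U,P_U)\le e^{-cn},\qquad \Pr(E_U^c)\le e^{-cn},
$$

and, for every bounded measurable $f$,

$$
\mathbb E\big[\mathbf 1_{E_U}\exp(N\widehat P_Uf)\big]\le(\bar P_Ue^f)^N.\tag{4}
$$

The right side is the exponential moment for $N$ independent draws from $\bar P_U$. The ratio $N/n$ does not depend on $k$, $d$, or the causal depth.

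**Theorem 3.3 (Dimension-free attribution error).** For every measurable $\tau:\mathbb R^d\to[0,1]$,

$$
\mathbb E\exp\big(cn\|\widehat\Phi-\Phi\|^2\big)\le2.
$$

In particular, $\|\widehat\Phi-\Phi\|\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. Moreover, $O(d/\varepsilon^2)$ runs of (3) compute $\widehat\Phi$ to root-mean-square Euclidean error $\varepsilon$.

**Corollary 3.4 (Ranking and signs).** Suppose the $\ell$th and $(\ell+1)$th largest values of $|\Phi_u|$ differ by $g>0$, and $n\ge C\{k+\log d+g^{-2}\log(2/\delta)\}$. With probability at least $1-\delta$, $\widehat\Phi$ recovers the top-$\ell$ set and the sign of every entry with $|\Phi_u|\ge g$.

## 4 Exact Second-Order Attribution without Gaussian Noise

**Corrected moment recursion.** Now let the SCMs be linear and $\tau(x)=x^\top Wx+z^\top x$. At node $j$, let $G_r$, $\widehat\beta_r$, and $\widehat\omega_r$ be the unnormalized Gram matrix of $\psi_j$, the least-squares coefficient, and the unbiased residual variance in regime $r$. For state $(a,b)$, let $\Pi_r$ project onto the coordinates of $\beta_j^{ab}$ taken from regime $r$. Define

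$$
\widehat\beta=\sum_r\Pi_r\widehat\beta_r,\qquad
\widehat\Gamma=\widehat\beta\widehat\beta^\top-\sum_r\widehat\omega_r\Pi_rG_r^{-1}\Pi_r .
$$

Put $x_0=1$ and $J=\{0\}\cup\mathrm{pa}(j)$. Starting from $\widehat S_{00}=1$, build a symmetric estimate of the hybrid second moments by

$$
\widehat S_{<j,j}=\widehat S_{<j,J}\widehat\beta,\qquad
\widehat S_{jj}=\langle\widehat\Gamma,\widehat S_{JJ}\rangle+\widehat\omega_b.\tag{5}
$$

This is the recursion of Takada and Shingaki with the estimation covariance subtracted at each node. Substituting $\widehat S$ into $P_U\tau$ gives a game with Shapley vector $\widehat\Phi^{\rm q}$.

Let $\bar x_U$ and $\Sigma_U$ be the hybrid mean and covariance, and put

$$
s_*^2=\max_U\Big\{2\|\Sigma_U^{1/2}W\Sigma_U^{1/2}\|_{\rm F}^2+\|\Sigma_U^{1/2}(2W\bar x_U+z)\|^2\Big\},
$$

with $W$ symmetric. For Gaussian disturbances, this is the largest hybrid variance of $\tau$.

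**Theorem 4.1 (Fourth moments suffice).** Assume (O1), (O3), and (1). Assume also that $P_U(\psi_j\psi_j^\top)\preceq\kappa I$ for all $j,U$, and that every standardized disturbance has fourth moment at most $\kappa$. There is an event $E$ with $\Pr(E^c)\le e^{-cn}$ such that

$$
\mathbb E\big[\mathbf 1_E\|\widehat\Phi^{\rm q}-\Phi\|^2\big]\le Cs_*^2/n.
$$

Given the regressions, $\widehat\Phi^{\rm q}$ is computable exactly, up to roundoff, in $O(d^3k)$ operations.

**Comparison with the plug-in envelope.** Suppose only the order is supplied, so $k=d-1$, and $\|W\|=1\ge\|z\|$. Then $s_*=O(\sqrt d)$, and the Euclidean error is $O_{\rm P}(\sqrt{d/n})$ without a small-shift assumption. The uniform envelope of Takada and Shingaki bounds only the largest coordinate error and is at least of order $d\sqrt{\log d/n}$. Our rate cannot be improved in general: for independent centered Gaussian roots and $\tau=\|x\|^2$, estimating $\Phi$ means estimating $d$ variance changes.

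## 5 Matching Lower Bounds

Let $n^*(d,k,\varepsilon)$ be the least $n\ge1$ with the following property. For every choice of dictionaries and every score in $[0,1]$, some estimator has expected Euclidean error at most $\varepsilon$ on all Gaussian-noise SCM pairs satisfying Assumption 2.1.

**Theorem 5.1 (Sample complexity of attribution).** For $\kappa\ge1000$ and $0<\varepsilon\le1/25$,

$$
c\Big(\min\Big\{k,\frac d{\log d}\Big\}+\log d+\varepsilon^{-2}\Big)\le n^*(d,k,\varepsilon)\le C\big(k+\log d+\varepsilon^{-2}\big).
$$

Thus $n^*\asymp k+\log d+\varepsilon^{-2}$ whenever $k\le d/\log d$. The lower bound holds for linear SCMs, an exactly known reference, an indicator score, and a single attribution.

The term $k$ comes from a chain of compensating pathways. A signal cancels at each stage of the incident system but leaks through in the hybrids. Its sign determines the report, yet $ck$ incident rows cannot reveal it.

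**Sparsity cannot replace the parent sets.** With one known parent per node, $O(\log d)$ samples give constant accuracy. Knowing only that such parents exist is much weaker.

**Theorem 5.2 (Unknown parents).** Let $\kappa\ge1000$, and let the causal order and the reference SCM be known. Suppose the pair is linear Gaussian and satisfies Assumption 2.1 for some unknown parent sets of size at most one. There are a reference SCM and an indicator score for which every estimator has worst-case expected error above $1/25$ when $n\le cd$.

## 6 Conclusion and Limitations

With supplied dictionaries, attribution costs the sum $k+\log d+\varepsilon^{-2}$, whereas relearning costs the product $dk\varepsilon^{-2}$.

The upper bounds require correct dictionaries, acyclicity, and independent disturbances. Arbitrary scores additionally require Gaussian noise. For $d/\log d<k<d$, the bounds differ by at most a factor of order $\log d$. The lower bounds use indicator scores, so they do not show that (1) is necessary for quadratic scores. Constants are not optimized, and we report no experiments.

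---

# Supplementary Material

## A Closest Work and Borrowed Tools

| Work | Setting | Guarantee |
|---|---|---|
| This paper | Nonlinear dictionaries, bounded score | Whole report from $O(k+\log d+\varepsilon^{-2})$ samples, with lower bounds |
| Takada and Shingaki (2026) | Linear SCM, quadratic score, small shift | Uniform envelope that can need $n\gg d^2\log d$ |
| Quintas-Martinez et al. (2024) | General node conditionals | Asymptotic normality at fixed $d$ |
| Bhattacharyya et al. (2022) | Linear Gaussian SCM | Total-variation learning from $\widetilde\Theta(dk/\varepsilon^2)$ samples |
| Yin and Wang (2020) | Finite-state decision process | Efficient estimation of one policy value |
| Kong and Valiant (2018) | One regression with $k$ covariates | Noise variance to fixed accuracy from $o(k)$ samples |

The last row explains why the lower bound $k$ does not follow from counting parameters.

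Proposition 2.2 combines Owen's (1972) formula with Bessel's inequality. Similar coalition weights appear in Li and Yu (2024). Unbiased prediction of a normal density at leverage below one is classical (O'Reilly 1975), and Gajewski et al. (2026) resample residuals along a causal graph.

Lemma C.3 is a continuous Gaussian form of the geometric Brascamp–Lieb inequality (Ball 1989; Barthe 2004). Its proof follows the heat-flow and stochastic methods of Carlen et al. (2004) and Lehec (2014). Replacing failed local estimates by the truth, as in Sec. C.5, is a device used by Yin and Wang (2020). The chain estimate in Sec. C.6 is a correlation-decay argument in the spirit of Helffer and Sjöstrand (1994).

## B Algorithms and Implementation Details

**Algorithm 1: Summary of node $j$ in state $(a,b)$.** Put $q=\dim\psi_j$ and $\lambda=n/(2\kappa)$. No residual is used twice within a summary.

1. Fit least squares in both regimes. Return $0$ unless $G_0,G_1\succeq\lambda I$. Express each residual vector in an orthonormal basis of the design's orthogonal complement, obtaining $n-q$ residuals per regime.
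2. With a vector $\eta_r$ of $q$ regime-$r$ residuals, set $B_r=\sqrt\lambda\,\widehat\beta_r+(I-\lambda G_r^{-1})^{1/2}\eta_r$.
3. Join the intercept coordinate of $B_b$ to the slope coordinates of $B_a$.
4. To each coordinate taken from regime $b$, add $\sqrt{2\kappa-1}$ times a regime-$b$ residual. If $a\ne b$, add to each slope coordinate an output of Lemma C.2. Reserve $\lfloor n/4\rfloor$ residuals per regime for that lemma, and return $0$ if they run out.
5. Divide by $\sqrt{2\kappa}$ and append $n'$ regime-$b$ residuals.

**Algorithm 2: Computing the report.** Compute all summaries once. Repeatedly draw $(t,R)$ as in Section 2 and then $x\sim\widehat P_R$. Return the average of $\pi\tau(x)\chi$.

Each repetition uses $O(dk)$ arithmetic operations and one evaluation of each dictionary and of the score.

## C Proofs and Technical Lemmas

### C.1 Proof of Proposition 2.2

Write $\mathbb E_t$ for expectation given $t$. Owen's formula is

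$$
\Phi_u(v)=\int_0^1\mathbb E_t[v(R\cup\{u\})-v(R\setminus\{u\})]\,dt.\tag{6}
$$

The integrand equals $\mathbb E_t[v(R)\chi_u]/\sqrt{t(1-t)}$, which gives the identity. Given $t$, the $\chi_u$ are orthonormal, so $\|\mathbb E_t[v(R)\chi]\|^2\le\mathbb E_tv(R)^2$. Jensen's inequality in $t$ finishes the proof. ∎

### C.2 Node summaries: proof of Lemma 3.1

Let $\mathcal F_j$ be generated by columns $1,\dots,j$ of both samples and the auxiliary randomness used at those nodes. The event $\mathcal G_j=\{G_0,G_1\succeq nI/(2\kappa)\}$ at node $j$ belongs to $\mathcal F_{j-1}$.

**Lemma C.1 (Gram matrices).** In the settings of Sections 3 and 4, $\Pr(\mathcal G_j^c)\le e^{-cn}$.

*Proof.* Oliveira (2013, Theorem 3.1) proves the following. Suppose $\psi\in\mathbb R^q$ satisfies $\{\mathbb E(v^\top\psi)^4\}^{1/2}\le h\,\mathbb E(v^\top\psi)^2$ for all $v$, with $h>1$. Then the Gram matrix $G$ of $n$ independent copies satisfies, with probability at least $1-\delta$,

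$$
G/n\succeq\Big(1-7h\sqrt{\{q+2\log(2/\delta)\}/n}\Big)\,\mathbb E\psi\psi^\top.
$$

In Section 3, (O1) and (O2) give $h\le C$. In Section 4 this holds because $v^\top\psi_j$ is affine in independent standardized variables with bounded fourth moments. Now use (O1) and (1). ∎

**Lemma C.2 (Subtracting an unknown variance).** Suppose $\kappa^{-1}\le\omega_a/\omega_b\le\kappa$. A procedure depending only on $\kappa$ turns independent streams of $\mathcal N(0,\omega_a)$ and $\mathcal N(0,\omega_b)$ variables into independent $\mathcal N(0,2\kappa\omega_b-\omega_a)$ variables. If $n\ge Ck$, its first $k$ outputs use at most $n/4$ inputs per stream with probability at least $1-e^{-cn}$.

*Proof.* Put $A=2\kappa\omega_b$. Scaled sums of two squared inputs give exponential variables with means $\omega_a$ and $A$. Comparing one of each gives a coin with success probability

$$
\varrho=\frac{\omega_a}{\omega_a+A}\in\Big[\frac1{1+2\kappa^2},\frac13\Big].
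$$

Nacu and Peres (2005, Theorem 2 and Proposition 21) show the following. If $g$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then a $g(\varrho)$-coin can be simulated exactly from $\varrho$-coins. The number of tosses has exponential tails, uniformly on the interval. Apply this to

$$
g(\varrho)=\frac{1-\varrho}{4(1-2\varrho)}=\frac{A}{4(A-\omega_a)}\in\Big[\frac14,\frac12\Big].
$$

Toss $g$-coins until the first success, and add one fresh exponential variable of mean $A/4$ for each toss. The sum $X$ is exponential with mean $A/(4g)=A-\omega_a$. With an independent uniform angle $\alpha$, output $\sqrt{2X}\cos\alpha$, which has the required normal law.

For small $c'>0$, Chernoff's bound shows that $\lfloor c'n\rfloor$ $g$-coins and their exponential variables use at most $n/4$ inputs per stream, except with probability $e^{-cn}$. For $n\ge Ck$, they include $k$ successes, except with probability $e^{-cn}$. ∎

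*Proof of Lemma 3.1.* Condition on $\mathcal F_{j-1}$ and suppose $\mathcal G_j$ holds. Then $\widehat\beta_r\sim\mathcal N(\beta_j^{rr},\omega_j^{(r)}G_r^{-1})$. The residuals are independent $\mathcal N(0,\omega_j^{(r)})$ variables, independent of $\widehat\beta_r$, and the two regimes are independent. Hence $B_r\sim\mathcal N(\sqrt\lambda\,\beta_j^{rr},\omega_j^{(r)}I)$.

With unlimited reserved streams, Step 4 would raise every coordinate's variance to $2\kappa\omega_j^{(b)}$. Since $\lambda/(2\kappa)=m$, Step 5 would then give exactly (2). By Lemma C.2, the actual conditional law is within $e^{-cn}$ of (2).

The law (2) does not depend on $\mathcal F_{j-1}$. Replacing the conditional laws one at a time bounds the total variation by $\sum_j\{e^{-cn}+\Pr(\mathcal G_j^c)\}$. Lemma C.1 and (1) complete the proof. ∎

### C.3 Effective sample size: proof of Theorem 3.2

**Lemma C.3 (Gaussian Brascamp–Lieb inequality).** Let $\nu$ be a probability measure and $u_z$ unit vectors with $N\int u_zu_z^\top d\nu(z)\preceq I$. Let $F_z(y)$ be bounded and jointly measurable. For a standard Gaussian vector $g$ and a standard Gaussian scalar $Z$,

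$$
\mathbb E\exp\Big(N\!\int F_z(u_z^\top g)\,d\nu\Big)\le\exp\Big(N\!\int\log\mathbb Ee^{F_z(Z)}\,d\nu\Big).
$$

*Proof.* For $s<1$, put $V_z(s,y)=\log\mathbb E\exp F_z(y+\sqrt{1-s}\,Z)$. It satisfies $\partial_sV_z+\frac12(V_z''+V_z'^2)=0$, with derivatives bounded uniformly in $z,y$ on compact subintervals of $[0,1)$. For a Brownian motion $B_s$, let $X_s=N\int V_z(s,u_z^\top B_s)\,d\nu$. Itô's formula gives

$$
dX_s=h_s^\top dB_s-\frac N2\int V_z'^2\,d\nu\,ds,\qquad h_s=N\int V_z'u_z\,d\nu.
$$

Cauchy–Schwarz and the hypothesis give $\|h_s\|^2\le N\int V_z'^2d\nu$. Thus $e^{X_s}$ is a bounded supermartingale. For each $z$, martingale convergence gives $V_z(s,u_z^\top B_s)\to F_z(u_z^\top B_1)$ almost surely as $s\uparrow1$. Fubini's theorem and bounded convergence finish the proof. ∎

*Proof of Theorem 3.2.* Fix $U$ and suppress it and the node states. By Lemma 3.1, we can couple the summaries with independent vectors of law (2), so that all agree except with probability $e^{-cn}$. We work with these ideal vectors $\zeta_j$ and include their agreement with the summaries in $E_U$.

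**Step 1: clipping.** Let $\bar P$ be the law of the SCM $x_j=\beta_j^\top\bar\psi_j+\sqrt{\omega_j}Z_j$ with standard Gaussian $Z_j$. Run it and the true hybrid with the same noise. They agree unless the true trajectory has $\|\psi_j\|^2>m$ for some $j$. By (O2) and a $1/2$-net of the unit sphere, this has probability at most

$$
2d\,5^{k+1}e^{-m/(4\kappa)}\le e^{-m/(8\kappa)}.
$$

This bounds $\mathrm{TV}(\bar P,P)$. Since $\|\bar\psi_j\|^2\le m$, it also gives, for unit $v$,

$$
\bar P\exp\{(v^\top\bar\psi_j)^2/(8\kappa)\}\le2+e^{m/(8\kappa)}e^{-m/(8\kappa)}=3.\tag{7}
$$

**Step 2: induction over nodes.** Define

$$
A_j=\{\|\widehat P(\bar\psi_j\bar\psi_j^\top)\|\le48\kappa\},\qquad A_{\le j}=A_1\cap\dots\cap A_j.
$$

These events depend only on $\zeta_{<j}$. We claim that every bounded measurable $f$ of $x_{\le j}$ satisfies

$$
\mathbb E[\mathbf 1_{A_{\le j}}e^{N\widehat Pf}]\le(\bar Pe^f)^N.\tag{8}
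$$

For $j=0$, $f$ is constant and the claim holds.

For $j\ge1$, condition on $\zeta_{<j}$ and suppose $A_j$ holds. Let $\nu$ be the resampler's law of $z=(x_{<j},i)$, and let $u_z$ be the vector in (3). For $w=(w',w'')$,

$$
\int(w^\top u_z)^2d\nu\le\frac{96\kappa}{m}\|w'\|^2+\frac2{n'}\|w''\|^2\le\frac{\|w\|^2}{N}.
$$

Also $x_j=\beta_j^\top\bar\psi_j+\sqrt{\omega_j}\,u_z^\top g$, where $g$ is standard Gaussian and independent of $\zeta_{<j}$. Lemma C.3 therefore gives

$$
\mathbb E[e^{N\widehat Pf}\mid\zeta_{<j}]\le e^{N\widehat Pf^-},\qquad
f^-(x_{<j})=\log\mathbb E_{\bar P}[e^f\mid x_{<j}].
$$

The function $f^-$ is bounded and $\bar Pe^{f^-}=\bar Pe^f$. The induction hypothesis proves (8).

**Step 3: the events $A_j$ are likely.** If $A_j$ fails, some $v$ in a fixed $1/4$-net of size at most $9^{k+1}$ has $\widehat Pf_v>3$, where $f_v=(v^\top\bar\psi_j)^2/(8\kappa)$. This function depends only on $x_{<j}$. Markov's inequality, (8) at $j-1$, and (7) give

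$$
\Pr(A_{\le j-1}\cap A_j^c)\le9^{k+1}3^Ne^{-3N}\le9^{k+1}e^{-N}.
$$

Summing over $j$ and using (1) yields $\Pr(A_{\le d}^c)\le e^{-cn}$. Together with (8) at $j=d$, this proves (4). ∎

### C.4 Proofs of Theorem 3.3 and Corollary 3.4

Apply (4) to multiples of $\tau-\bar P_U\tau$. Hoeffding's lemma gives

$$
\Pr\big(E_U\cap\{|\widehat P_U\tau-\bar P_U\tau|>s\}\big)\le2e^{-2Ns^2}.
$$

Put $D(U)=\widehat P_U\tau-P_U\tau$. We have $|D(U)|\le1$, and both $\Pr(E_U^c)$ and $|\bar P_U\tau-P_U\tau|$ are at most $e^{-cn}$. Integrating the tail therefore gives $\mathbb Ee^{c_1nD(U)^2}\le2$ for every $U$, with $c_1>0$ depending only on $\kappa$.

By linearity of the Shapley value, Proposition 2.2, and Jensen's inequality,

$$
\mathbb E\exp\big(c_1n\|\widehat\Phi-\Phi\|^2/\pi^2\big)\le\mathbb E_R\,\mathbb Ee^{c_1nD(R)^2}\le2.
$$

Given the summaries, each term in Algorithm 2 has mean $\widehat\Phi$ and expected squared norm at most $2\pi^2d$. This proves the computational claim. Under the corollary's sample size, $\|\widehat\Phi-\Phi\|<g/2$ with probability at least $1-\delta$, which implies both of its conclusions. ∎

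### C.5 Second-order estimation: proof of Theorem 4.1

Let $E=\bigcap_j\mathcal G_j$. Lemma C.1 and (1) bound its failure probability. For the analysis, wherever $\mathcal G_j$ fails, replace $(\widehat\beta,\widehat\Gamma,\widehat\omega_b)$ by $(\beta,\beta\beta^\top,\omega_b)$. This changes nothing on $E$.

**Innovation coordinates.** Fix $U$, and regard $\widehat S$ as a linear functional on polynomials of degree at most two. Let $\xi_0=1$ and $\xi_j=(x_j-\beta_j^\top\psi_j)/\sqrt{\omega_j}$, using the true hybrid parameters. Put $Z=\widehat S(\xi\xi^\top)$. Its population value is $I$, and $Z_{00}=1$.

At node $j$, write $\psi_j=M^\top\xi_{<j}$. The matrix $M$ is nonrandom, has $q\le k+1$ columns, and satisfies $M^\top M=P_U(\psi_j\psi_j^\top)\preceq\kappa I$. On $\mathcal G_j$, set

$$
H=M^\top Z_{<j,<j}M,\quad
\delta=\frac{\widehat\beta-\beta}{\sqrt{\omega_b}},\quad
\rho_r=\frac{\widehat\omega_r}{\omega_r},\quad
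D_r=\frac{\omega_r}{\omega_b}\Pi_rG_r^{-1}\Pi_r,
$$

where $\omega_r=\omega_j^{(r)}$. Substitution in (5) gives

$$
Z_{<j,j}=Z_{<j,<j}M\delta,\qquad
Z_{jj}=\delta^\top H\delta-\sum_r\rho_r\langle D_r,H\rangle+\rho_b.
$$

Off $\mathcal G_j$, these entries are $0$ and $1$.

**One step.** Given $\mathcal F_{j-1}$, we have $\delta=L\epsilon$, where $\epsilon$ contains the $2n$ standardized disturbances of column $j$. Here $LL^\top=D_0+D_1$ and $\|D_r\|\le C/n$. Also $\mathbb E[\rho_r\mid\mathcal F_{j-1}]=1$. So the new entries of $Z-I$ have conditional mean zero.

Bounded fourth moments give $\mathrm{Var}(\epsilon^\top A\epsilon)\le C\|A\|_{\rm F}^2$ for every matrix $A$. Conditionally, therefore,

$$
\mathrm{Var}(\rho_r)\le C/n,\qquad \mathrm{Var}(\delta^\top H\delta)\le C\|H\|_{\rm F}^2/n^2.
$$

Moreover $\langle D_r,H\rangle^2\le Cq\|H\|_{\rm F}^2/n^2$ and $q\le n$. Hence, for fixed $w$,

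$$
\begin{aligned}
\mathbb E[(w^\top Z_{<j,j})^2\mid\mathcal F_{j-1}]&\le C\|M^\top Z_{<j,<j}w\|^2/n,\\
\mathbb E[(Z_{jj}-1)^2\mid\mathcal F_{j-1}]&\le C/n+C\|H\|_{\rm F}^2/n^2.
\end{aligned}\tag{9}
$$

**Closing the recursion.** Let $\alpha_j$ be the supremum of $\mathbb E\langle V,Z-I\rangle^2$ over nonrandom symmetric $V$ supported on indices at most $j$, with $\|V\|_{\rm F}\le1$. Then $\alpha_0=0$ and $\alpha_j$ is nondecreasing. Applying this definition entry by entry gives

$$
\mathbb E\|M^\top Z_{<j,<j}w\|^2\le2\kappa(1+q\alpha_{j-1})\|w\|^2,\qquad
\mathbb E\|H\|_{\rm F}^2\le2\kappa^2q(1+q\alpha_{j-1}).
$$

The terms of

$$
\langle V,Z-I\rangle=\sum_{i=1}^j\{2V_{<i,i}^\top Z_{<i,i}+V_{ii}(Z_{ii}-1)\}
$$

are martingale differences. So (9) yields $\alpha_j\le(C_1/n)\{1+(k+1)\alpha_{j-1}\}$. For $n\ge2C_1(k+1)$, induction gives $\alpha_d\le2C_1/n$.

Write $\tau=\xi^\top V\xi$ with $V$ symmetric. The coalition error is $\langle V,Z-I\rangle$, which does not involve $V_{00}$. The quantity $2(\|V\|_{\rm F}^2-V_{00}^2)$ is the variance $\tau$ would have under Gaussian innovations, so it is at most $s_*^2$. Every coalition thus has mean squared error at most $Cs_*^2/n$. Proposition 2.2 gives the claimed bound.

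**Computation.** We follow Takada and Shingaki. Each step of (5) is separately affine in the earlier moments and in the local inputs, and switches at different nodes are independent. Averaging the inputs over the four node states therefore evaluates the multilinear extension, in $O(d^2k)$ operations. Reverse-mode differentiation gives all integrands in (6) at the same order of cost. They have degree at most $2d-1$ in $t$, so $d$ Gauss–Legendre nodes integrate them exactly. ∎

### C.6 Sample complexity: proof of Theorem 5.1

The upper bound follows from Theorem 3.3. We prove the three lower bounds separately, since their maximum is comparable to their sum. Because $n^*\ge1$, we may assume that $d$ or $k$ is large in the corresponding bound. Unused nodes are isolated and unchanged.

In every construction, the parent vector under each hybrid is Gaussian, with mean of norm at most $1$ and covariance between $I/4$ and $64I$. Variance ratios are at most $64$. So Assumption 2.1 holds with $\kappa=1000$.

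**Lemma C.4 (Gate lemma).** Fix a reference SCM and two priors on incident SCMs, indexed by $s=\pm1$. Suppose:

1. The two mixture laws of the incident sample are within total variation $1/4$.
2. Some statistic $S(x)$ has $\Pr(sS>0)\ge0.95$ for both $s$ and every $t\in[0.1,0.9]$. Here the SCM is drawn from prior $s$, each player is switched independently with probability $t$, and $x$ is one draw from the resulting hybrid.

Then, after adding one node, some indicator score forces worst-case expected error above $1/25$ for a single attribution.

*Proof.* Add an isolated node $x_\circ$ with reference law $\mathcal N(0,1)$ and incident law $\mathcal N(1,1)$. Take $\tau=\mathbf 1\{x_\circ>0,\ S>0\}$. By (6), its law player receives $c_0\int_0^1\Pr_t(S>0)\,dt$, where $c_0=\Pr(0<Z<1)>0.34$.

The prior mean of this attribution is at least $0.76c_0$ for $s=1$ and at most $0.24c_0$ for $s=-1$. We may clip any estimator to $[0,c_0]$, and its two means then differ by at most $c_0/4$. Its two Bayes risks thus sum to at least $0.27c_0>2/25$. ∎

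#### The term $\varepsilon^{-2}$

Take one root with reference law $\mathcal N(0,1)$, incident law $\mathcal N(\mu,1)$, and $\tau=\mathbf 1\{x>0\}$. The choices $\mu=0$ and $\mu=n^{-1/2}$ give sample laws within total variation $1/2$ and attributions at least $c/\sqrt n$ apart. Le Cam's two-point bound gives $n^*\ge c\varepsilon^{-2}$.

#### The term $\log d$

Put $\lambda=2n+48$, and take $M=\lceil18000e^{\lambda/4}\rceil$ independent pairs $X\to Y$. In the reference, $X\sim\mathcal N(0,64)$ and $Y=e$. In the incident, $X\sim\mathcal N(0,1)$ and $Y=bX+e$. The noise $e$ is standard Gaussian. Under prior $s$, the slopes are independent, with density $1+s\sin(\lambda b)$ relative to $\mathcal N(0,1)$.

Let $S$ be the sum of $\sin(\lambda Y/X)$ over the pairs. A summand has mean zero if its slope is not switched. Otherwise its mean given $X$ is

$$
\tfrac s2(1-e^{-2\lambda^2})\,e^{-\lambda^2/(2X^2)}.
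$$

With probability $t(1-t)\ge0.09$, the slope is switched while $X$ keeps its reference law. Using $\mathbb Ee^{-a^2/(2Z^2)}=e^{-|a|}$, each summand of $sS$ has mean at least $e^{-\lambda/8}/30$. The summands are independent and bounded by one, so Chebyshev's inequality gives condition 2.

For condition 1, consider one pair. Under the $\mathcal N(0,1)$ prior, the posterior of $b$ is Gaussian with variance $1/V$, where $V\sim1+\chi_n^2$. Relative to that prior's mixture, the two sample laws have densities $1\pm\mathbb E[\sin(\lambda b)\mid\text{data}]$. Their total variation is therefore at most

$$
\mathbb Ee^{-\lambda^2/(2V)}\le e^{-\lambda/2}\,\mathbb Ee^{V/8}\le e^{(n-\lambda)/2}.
$$

Summing over pairs gives at most $18001e^{-12}<1/4$. The construction uses $2M+1\le Ce^{n/2}$ nodes, so $n^*\ge c\log d$.

#### The term $k$

Decreasing $k$ to $\lfloor d/\log d\rfloor$ if necessary, assume $k\log k\le d$. For a small absolute constant $c_2$, put

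$$
p=\lfloor k/2\rfloor,\qquad n=\lfloor c_2p\rfloor,\qquad L=2\lfloor(\log n)/20\rfloor.
$$

Constants $C$ in this part are absolute and do not depend on $c_2$.

**Construction.** Arrange the nodes in blocks $Y_0,X_1,Y_1,\dots,X_L,Y_L$. The two end blocks have dimension $n$, and the inner blocks have dimension $p$. Together with the gate, this uses at most $k\log k$ nodes. All disturbances are standard Gaussian and all reference slopes vanish.

Under prior $s$, draw independent uniform $p\times n$ matrices with orthonormal columns: $O_i$ for $i\le L$ and $O_i'$ for $0<i<L$. Set $O_0'=I$ and $O_L'=sI$, and write $m_i=O_i^\top X_i$ and $y_i=O_i'^\top Y_i$. The incident equations are

$$
X_i=\tfrac12O_iy_{i-1}+\text{noise},\qquad
Y_i=\tfrac12O_i'\big(m_i-\tfrac12y_{i-1}\big)+\text{noise}.
$$

Each node has at most $2p\le k$ parents. The slope matrix $B$ is a sum of two block shifts of norms $1/2$ and $1/4$. A hybrid matrix $B^U$ sets some columns of $B$ to zero, so $\|B^U\|\le3/4$ and $A=(I-B^U)^{-1}$ has norm at most $4$. The hybrid covariance $A^\top A$ lies between $(4/7)^2I$ and $16I$.

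**One hybrid draw reveals $s$.** Take $S=Y_0^\top Y_L$, and fix the matrices $O_i,O_i'$ and $t$. Averaging over the switches and noise of stage $i$ gives

$$
\mathbb E[y_i\mid\text{earlier stages}]=\tfrac t2\big(\tfrac t2-\tfrac12\big)y_{i-1}.
$$

Since $L$ is even, $\mathbb E[sS]=n\{t(1-t)/4\}^L\ge n\,45^{-L}$.

Given $U$, $S$ is a Gaussian quadratic form with variance at most $256n$ and mean $\mathrm{tr}\,A_{Y_0,Y_L}$. Switching column $j$ changes $A$ by $\pm AB_{:,j}A_{j,:}$, because by acyclicity neither $AB_{:,j}$ nor $A_{j,:}$ depends on that switch. The mean therefore changes by at most $3\|A_{j,Y_L}\|$, and the squares of these bounds sum to at most $144n$. The Efron–Stein inequality gives $\mathrm{Var}(S)\le400n$ in total.

Since $45^{2L}\le n^{0.8}$, Chebyshev's inequality gives condition 2 for large $n$.

**The likelihood is a weakly coupled chain.** In the incident regime,

$$
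m_i=\tfrac12y_{i-1}+g_i,\qquad y_i=\tfrac12g_i+f_i,
$$

where $g_i$ and $f_i$ are the projected disturbances. Now stack the $n$ sample rows, so that these quantities become $n\times n$ matrices. Put $w_0=y_0$ and $w_i=(g_i,f_i)$. The $w_i$ are independent standard Gaussian matrices, independent of all $O_i,O_i'$.

Reveal $\widetilde w=sw_L$ to the estimator. It determines $Y_L$, and revealing it can only increase total variation.

Given all $w_i$, the inner data blocks are independent. A block with projection $G$, equal to $m_i$ or $y_i$, has the law of a standard Gaussian $n\times p$ matrix $\Xi$ conditioned on $\Xi O=G$, where $O$ is uniform and independent of $\Xi$. For $p\ge2n$, the top $n\times n$ block $T$ of $O$ has density proportional to $\det(I-T^\top T)^{\nu/2}$ on $\|T\|<1$, with $\nu=p-2n-1$ (Eaton 1989, Chapter 7). By Bayes' rule, the block's density relative to the standard Gaussian law is $e^{\ell_\Xi(G)}$ times a function of $\Xi$ alone, where

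$$
\ell_\Xi(G)=\frac\nu2\log\det\big(I-G^\top(\Xi\Xi^\top)^{-1}G\big)+\frac12\|G\|_{\rm F}^2.
$$

Consider the event that every $w_i$ lies in the convex set $\mathcal D=\{\|w\|\le4\sqrt n\}$ and every inner block satisfies

$$
\|\Xi\Xi^\top/p-I\|\le C\sqrt{n/p}.\tag{10}
$$

For $l\ge n$, the singular values of a standard Gaussian $n\times l$ matrix lie in $\sqrt l\pm2\sqrt n$, except with probability $2e^{-n/2}$ (Davidson and Szarek 2001, Theorem II.13). Also, $\Xi\Xi^\top-GG^\top$ is Wishart with $p-n$ degrees of freedom. The event thus has probability at least $1-CLe^{-n/2}$ under both priors.

Fix inner blocks satisfying (10). When all $w_i\in\mathcal D$, the matrix $T=(\Xi\Xi^\top)^{-1/2}G$ has $\|T\|^2\le Cn/p$. Put $K=(I-T^\top T)^{-1}$. The second derivative of $\frac12\log\det(I-T^\top T)$ in direction $\Delta$ is

$$
-\mathrm{tr}(K\Delta^\top\Delta)-\tfrac12\mathrm{tr}\big[\{K(\Delta^\top T+T^\top\Delta)\}^2\big]
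=-\{1+O(n/p)\}\|\Delta\|_{\rm F}^2.
$$

By (10), $\nu(\Xi\Xi^\top)^{-1}=I+O(\sqrt{n/p})$. The leading parts of the two terms in $\nabla^2\ell_\Xi$ therefore cancel, leaving norm at most $C\sqrt{n/p}$.

Define $h_i(w_{i-1},w_i)=\ell_{X_i}(m_i)+\ell_{Y_i}(y_i)$, omitting the second term for $i=L$. Each $h_i$ is even, and its Hessian on $\mathcal D\times\mathcal D$ has norm at most $\eta=C\sqrt{c_2}$. Choose $c_2$ so that $2\eta\le e^{-60}$.

**The sample hides $s$.** With $\gamma$ the standard Gaussian measure, put $\Lambda_1=h_1$ and

$$
\Lambda_{i+1}(w_0,w')=\log\int_{\mathcal D}\exp\{\Lambda_i(w_0,w)+h_{i+1}(w,w')\}\,\gamma(dw).
$$

Restricted to the event above, the revealed data have density $\exp\Lambda_L(w_0,s\widetilde w)$ times a factor that does not depend on $s$. We claim that

$$
\|\nabla_{22}^2\Lambda_i\|\le2\eta,\qquad\|\nabla_{12}^2\Lambda_i\|\le(2\eta)^i,\tag{11}
$$

where the subscripts refer to the two arguments.

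This holds for $i=1$. Given (11), the normalized measure in the integral has a potential with Hessian at least $(1-3\eta)I\succeq I/2$ on a convex set. It therefore satisfies $\mathrm{Var}(F)\le2\mathbb E\|\nabla F\|^2$ for smooth $F$ (Brascamp and Lieb 1976). Differentiating under the integral gives

$$
\nabla_{22}^2\Lambda_{i+1}=\mathbb E\nabla_{22}^2h_{i+1}+\mathrm{Cov}(\nabla_2h_{i+1}),\qquad
\nabla_{12}^2\Lambda_{i+1}=\mathrm{Cov}(\nabla_1\Lambda_i,\nabla_2h_{i+1}).
$$

By the variance inequality and Cauchy–Schwarz, these have norms at most $\eta+2\eta^2\le2\eta$ and $2\eta(2\eta)^i$. This proves (11).

Since $\Lambda_L$ is even, $2\{\Lambda_L(w_0,\widetilde w)-\Lambda_L(w_0,-\widetilde w)\}$ equals its mixed difference over the four points $(\pm w_0,\pm\widetilde w)$. Thus the absolute log ratio of the two restricted densities is at most

$$
2\|w_0\|_{\rm F}\|\widetilde w\|_{\rm F}(2\eta)^L\le32n^2e^{-60L}\le32/n,
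$$

using $L\ge(\log n)/20$. The total variation is at most $32/n+CLe^{-n/2}<1/4$ for large $n$. Lemma C.4 gives $n^*\ge ck$. ∎

### C.7 Unknown parents: proof of Theorem 5.2

We may assume that $d$ is large. Put $p=\lfloor(d-1)/2\rfloor$ and $b=80/\sqrt p\le1/2$. Take $p$ roots $x_i$ with reference law $\mathcal N(1,1)$ and incident law $\mathcal N(0,1)$. Take $p$ leaves with reference equations $y_j=e_j$ and incident equations

$$
y_j=sb\,x_{I_j}+e_j.
$$

Here the $e_j$ are standard Gaussian, and the hidden parents $I_j$ are independent and uniform on $[p]$.

Let $S=\sum_jy_j$. At switching probability $t$, $\mathbb E[sS]=pb\,t(1-t)$. Each term $\mathbf 1\{\mathtt F_{y_j}\in U\}x_{I_j}$ has variance at most $2$, and distinct terms have covariance at most $2/p$. Hence $\mathrm{Var}(S)\le p+4pb^2\le2p$, and Chebyshev's inequality gives condition 2 of Lemma C.4.

Compare either sample mixture with the law at $b=0$. Given the root columns $\mathbf x_i\in\mathbb R^n$, the leaf columns are independent. Each has $\chi^2$ divergence

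$$
p^{-2}\sum_{i,i'}\exp(b^2\mathbf x_i^\top\mathbf x_{i'})-1
$$

from $\mathcal N(0,I)$. Taking expectations and summing over leaves bounds the Kullback–Leibler divergence by

$$
\{(1-2b^2)^{-n/2}-1\}+p\{(1-b^4)^{-n/2}-1\}\le Cn/p
$$

for $n\le cp$. For small $c$, Pinsker's inequality and the triangle inequality give condition 1. Lemma C.4 completes the proof. ∎
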